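# The Price of Decomposability in Probabilistic Network Construction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Network structures are usually learned by maximizing a decomposable measure, that is, a sum of terms that each depend only on the data of one node and its parents. We determine how many cases the best such measure needs. We consider $n$ binary variables with a known ordering, at most $k$ parents per node, and dependencies of strength at least $\varepsilon$. We assume that $k$ is large, that $\varepsilon$ is below a fixed inverse power of $k$ but not doubly exponentially small, and that $n$ exceeds a fixed power of $k+\log(1/\varepsilon)$. Up to factors polynomial in $k$, $\log(1/\varepsilon)$ and $\log n$, every decomposable measure then needs $2^k/\varepsilon^2$ cases in the worst case. The minimum description length (MDL) measure with a sparse structure prior attains this bound. If in addition $\varepsilon\le 2^{-3k/8}$, then $2^{k/2}/\varepsilon^2$ cases suffice for independence tests and for a non-decomposable Bayesian measure, and no method needs fewer. In this range, decomposability squares the dependence on the size of the probability tables.

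## 1 Introduction

A probabilistic network can be learned from a database by testing for conditional independence, or by searching for a structure that maximizes a quality measure. Nearly all measures in use are decomposable, which is what makes the search practical. Examples are the Bayesian measure of Cooper and Herskovits [6], the BDe measure [13], the MDL measure [3], and quotient normalized maximum likelihood [15].

Bouckaert [3] showed that, for a given ordering, the MDL measure prefers a unique minimal I-map when the database grows without bound. For finite databases he compared it experimentally with the Bayesian measure. He also argued that both measures escape the large data requirements of independence tests. Two questions remain. Is there a decomposable measure that needs far fewer cases than the MDL measure? And can the best such measure compete with tests?

Upper bounds on the number of cases are known for particular measures [4, 9, 20], and lower bounds are known that apply to all methods alike [11]. Cowell [7] showed that, for a given ordering, cross-entropy tests and logarithmic measures are mathematically the same. Better tests were found by Canonne, Diakonikolas, Kane and Stewart [5] and applied to structure learning by Wadhwa and Dong [17]; see also [10]. It is also known that estimating an entropy takes a number of cases almost linear in the size of the table [16, 18]. This does not settle our questions, because a term of a measure need not estimate anything. It could, for instance, run the tests of [5] on the data it sees.

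In this paper, we prove a lower bound for all decomposable measures. The terms may be arbitrary functions of the data columns of a node and its parents. For the parameter range given in Section 2, and up to factors polynomial in $k$, $\log(1/\varepsilon)$ and $\log n$, the worst-case numbers of cases are as follows.

| Methods allowed | Cases necessary and sufficient | Attained by |
|---|---|---|
| decomposable measures ($n$ large enough) | $2^k/\varepsilon^2$ | the MDL measure |
| all methods ($\varepsilon\le2^{-3k/8}$) | $2^{k/2}/\varepsilon^2$ | tests; a non-decomposable Bayesian measure |

So, in this range both questions have a negative answer. The lower bounds hold for positive, strongly faithful distributions with the ordering given. The lower bound in the first row is the main result. We know of no published bound that separates all decomposable measures from other methods.

Section 2 contains definitions and assumptions. In Section 3, we prove the upper bounds and the lower bound for arbitrary methods. Section 4 is devoted to the lower bound for decomposable measures. Conclusions follow in Section 5.

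## 2 Preliminaries

Let $U=\{x_1,\ldots,x_n\}$, $n\ge3$, be a set of variables with values $\pm1$, ordered by their indices. A *network* consists of an acyclic *structure* $B_S$, with parent sets $\pi_i$, and a set $B_P$ of tables $P(x_i|\pi_i)$. Let $1\le k<n$ and $0<\varepsilon<1$. A *candidate* is a structure that obeys the ordering and gives every node at most $k$ parents. A *database* $D$ consists of $N$ independent cases. We write $D[X]$ for the columns of $D$ that belong to $X\subseteq U$, and $XY$ for $X\cup Y$.

Logarithms are natural unless a base is shown. For a signed measure $\lambda$ on a finite set, $\|\lambda\|$ is the sum of the absolute values of its masses. The *variation distance* between distributions $P$ and $P'$ is $\frac12\|P-P'\|$.

The *strength* of the dependence between $x$ and $y$ given $Z$ is
$$\Delta_P(x,y|Z)=\sum_z P(Z=z)\,\big|\mathrm{Cov}(x,y\mid Z=z)\big|.$$
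It is zero if and only if $x$ and $y$ are conditionally independent given $Z$.

**Lemma 2.1** *Let $P$ and $P'$ be distributions over a set containing $x$, $y$ and $Z$. Then, $|\Delta_P(x,y|Z)-\Delta_{P'}(x,y|Z)|\le4\|P-P'\|$.*

**Proof:** For fixed $z$, regard $P(z)\mathrm{Cov}(x,y|z)$ as a continuous function of the four numbers $P(x,y,z)$. Away from the origin, its partial derivatives are $(x-E[x|z])(y-E[y|z])$, which are at most 4 in absolute value. Summation over $z$ gives the result. □

**Definition 2.1** *A network whose structure is a candidate is*

- *$\varepsilon$-clear if $\Delta(x_j,x_i|Z)\ge\varepsilon$ for every arc $x_j\to x_i$ and every set $Z$ of at most $k$ other predecessors of $x_i$;*
- *$\varepsilon$-faithful if its distribution is positive and $\Delta(x,y|Z)\ge\varepsilon$ whenever $Z$ does not d-separate $x$ and $y$.*

The second notion is a discrete form of strong faithfulness [19], and it implies the first. We prove upper bounds for $\varepsilon$-clear networks and lower bounds for $\varepsilon$-faithful networks, so all bounds hold for both classes.

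**Definition 2.2** *A measure is a real function $Q(B_S,D)$. It selects a candidate if that candidate has a strictly higher value than all others. It is decomposable if*
$$Q(B_S,D)=\sum_{i=1}^n s_{i,\pi_i}\big(D[x_i\pi_i]\big)$$
*for some real functions $s_{i,\pi}$.*

The functions $s_{i,\pi}$ may depend on $n$, $k$, $\varepsilon$ and $N$. They need not be functions of the counts, and they need not be computable. Ties must count as failures, since otherwise any method could be hidden in the rule that breaks them.

Let $\kappa=k+\lceil\log_2(1/\varepsilon)\rceil$, and let $c$ be a sufficiently large absolute constant. We call $(k,\varepsilon)$ *admissible* if
$$\kappa^c\le\min(2^k,\,1/\varepsilon). \tag{1}$$
For example, $2^{-k^2}\le\varepsilon\le k^{-3c}$ is admissible for large $k$. Note that (1) implies $k\ge c$. Only the lower bounds use admissibility. All implied constants below are absolute and do not depend on $c$.

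## 3 Learning Probabilistic Networks from Finite Databases

In this section, we bound the number of cases needed by the MDL measure and by the best unrestricted method.

### 3.1 The MDL Measure

The MDL measure [3] is
$$L(B_S,D)=\log P(B_S)-N\cdot H(B_S,D)-\tfrac12K\log N,$$
where $-N\cdot H(B_S,D)$ is the maximized log-likelihood and $K=\sum_i2^{|\pi_i|}$. We take $P(B_S)$ proportional to $\prod_i n^{-8|\pi_i|}$, so that $L$ is decomposable. The following bound uses standard arguments; compare [9, 20].

**Theorem 3.1** *There is an absolute constant $c_1$ with the following property. Let $D$ be generated from an $\varepsilon$-clear network, with $N\ge c_1(\kappa2^k+k\log n)/\varepsilon^2$. Then, the MDL measure selects the true structure with probability at least $1-1/n$.*

**Proof:** We bound the probability that, for some node $x_i$, a set $Z\ne\pi_i$ of at most $k$ predecessors scores at least as high as $\pi_i$. We distinguish two cases.

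First, let $Z\supset\pi_i$ have $j\ge1$ extra elements. Its gain in log-likelihood is at most $\sum_zG_z$. Here $G_z$ is the number of cases with $Z=z$, multiplied by the Kullback–Leibler divergence of the observed distribution of $x_i$ in these cases from the true one. Given $D[Z]$, the $G_z$ are independent. The Chernoff bound gives $\Pr(G_z\ge t)\le2e^{-t}$, and hence $Ee^{G_z/2}\le3$.

The extra penalty of $Z$ is at least $\frac142^{|Z|}\log N+8j\log n$. By Markov's inequality, the gain reaches it with probability at most
$$(3N^{-1/8})^{2^{|Z|}}n^{-4j}\le n^{-4j}. \tag{2}$$
Summation over $i$ and $Z$ gives at most $n\sum_{j\ge1}n^{-3j}\le1/(2n)$.

Second, let $Z$ omit a parent $x$. Let $P$ be the distribution of $x_i$ and its predecessors, and let $P'$ arise from $P$ by replacing the table of $x_i$ by a fixed table with parent set $Z$. Since $\Delta_{P'}(x,x_i|Z)=0$, Lemma 2.1 gives $\|P-P'\|\ge\varepsilon/4$. So,
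$$\sum\sqrt{PP'}\le1-\|P-P'\|^2/8\le1-\varepsilon^2/128.$$
By Markov's inequality, the log-likelihood ratio of $P'$ to $P$ is at least $-t$ with probability at most $\exp(t/2-N\varepsilon^2/128)$.

If $Z$ scores as high as $\pi_i$, this event occurs for the fitted table of $Z$, with $t=2^{k-1}\log N+8k\log n$. There are at most $(N+1)^{2^{k+1}}$ possible fitted tables and at most $n^{k+1}$ pairs $(i,Z)$. For $c_1$ large enough, the total probability is at most $1/(2n)$. □

From (2), we see that the uniform prior on structures works as well if in addition $N\ge(3n^2)^8$.

### 3.2 Tests and a Non-Decomposable Bayesian Measure

We use the following consequence of [5, Theorem 1.1]. Let $x$ and $y$ be binary and let $Z$ have at most $a$ instantiations. There is a test using $O(a^{1/2}/\eta^2+a^{7/8}/\eta)$ cases with two properties. It accepts with probability at least $2/3$ if $x$ and $y$ are independent given $Z$. It rejects with probability at least $2/3$ if the distribution has variation distance at least $\eta$ from every distribution with this independency.

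Part (a) of the next theorem applies this test in the manner of [17]. Part (b) converts the tests into a measure, using the relation between maximum entropy and robust Bayesian decisions [12].

**Theorem 3.2** *There is an absolute constant $c_2$ with the following property. Let*
$$N\ge c_2\big(2^{k/2}/\varepsilon^2+2^{7k/8}/\varepsilon\big)\,k\log n.$$

*(a) A procedure based on independence tests finds the structure of every $\varepsilon$-clear network with probability at least $1-n^{-6}$.*

*(b) There is a prior distribution on networks, depending on $n$, $k$, $\varepsilon$ and $N$, whose Bayesian measure $P(B_S,D)$ selects the structure of every $\varepsilon$-clear network with probability at least $1-1/n$.*

**Proof:** (a) Include $x_j\to x_i$ if independence is rejected for every set $Z$ of at most $k$ other predecessors of $x_i$. For a non-parent, independence holds with $Z=\pi_i$. For a parent, Lemma 2.1 shows that every $Z$ gives variation distance at least $\varepsilon/8$. There are at most $n^{k+2}$ tests. Deciding each by a majority over $O(k\log n)$ disjoint parts of the database gives the stated probability.

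(b) Each $\varepsilon$-clear network $B$ defines a distribution $\mu_B$ of the pair (structure, database), in which the structure is constant. These distributions form a compact set, so their convex hull $\mathcal C$ is compact. Each member of $\mathcal C$ arises from a prior on networks. By (a) and Fano's inequality, the conditional entropy $h(\mu)$ of the structure given the database satisfies
$$h(\mu)\le n^{-6}(1+6\log n+n^2)\le3n^{-4}\qquad\text{for all }\mu\in\mathcal C.$$

Choose $\mu_0\in\mathcal C$ whose support contains the supports of all members. Choose $\mu_1\in\mathcal C$ such that $\mu=(\mu_0+\mu_1)/2$ has maximal $h(\mu)$. On the support of $\mu_0$, the gradient of $h$ at $\mu$ is the non-negative function $\ell=-\log\mu(B_S|D)$. Maximality gives, for every $\varepsilon$-clear network $B$,
$$E_{\mu_B}\ell\le E_{\mu_1}\ell\le2E_\mu\ell=2h(\mu)\le6n^{-4}.$$
So, under $B$, the true structure has posterior probability above $1/2$, except with probability at most $6n^{-4}/\log2\le1/n$. □

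### 3.3 A Lower Bound for Arbitrary Methods

Both of our lower bounds start from a background distribution that supplies most of the dependencies required for faithfulness.

**Lemma 3.1** *Let $k$ be large and $\gamma=k^{-7}$. Let $k+1$ variables be partitioned into a core $V$ and some groups. Call two variables linked unless they belong to two different groups. Let $P_0$ be proportional to $e^{\gamma\varphi}$, where $\varphi$ is the sum of the products $xy$ over all linked pairs. Then,*

*(a) all marginal and conditional probabilities are within a factor 2 of the uniform ones;*

*(b) the groups are mutually independent given $V$;*

*(c) $\Delta_{P_0}(x,y|Z)\ge\gamma^2/2$ if $x$ and $y$ are linked or $V\not\subseteq Z$.*

**Proof:** Part (a) follows from $|\varphi|\le k^2$, and (b) from the form of $\varphi$.

For (c), fix an instantiation of $Z$ and regard the conditional covariance of $x$ and $y$ as a function of $\gamma$. Its $j$th derivative is the joint cumulant of $x$, $y$ and $j$ copies of $\varphi$. At $\gamma=0$ the free variables are uniform and the covariance is zero. Let $\psi$ be $\varphi$ minus its mean at $\gamma=0$.

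The first derivative at zero is $E[xy\psi]$, which is 1 for a linked pair and 0 otherwise. The second is $E[xy\psi^2]-2E[x\psi]E[y\psi]=2a$, where $a$ is the number of variables outside $Z$ that are linked to both $x$ and $y$. The third derivative is $O(k^6)$ everywhere. So, the covariance equals
$$\gamma\cdot[x,y\text{ linked}]+a\gamma^2+O(\gamma^2/k).$$
If the pair is not linked and $V\not\subseteq Z$, then $a\ge1$. □

The next proof uses the random-sign perturbation familiar from uniformity testing [14].

**Theorem 3.3** *Let $(k,\varepsilon)$ be admissible and $N\le2^{k/2}/(10\varepsilon^2)$. Then, every method returns a wrong structure with probability more than $1/3$ for some $\varepsilon$-faithful network.*

**Proof:** Take $P_0$ from Lemma 3.1 with a core of $k-1$ variables, followed by the groups $\{x\}$ and $\{y\}$. Let all further variables be independent and uniform. For signs $\zeta_v$ indexed by the instantiations of $V$, put
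$$P_\zeta(v,x,y)=P_0(v)\big(P_0(x,y|v)+\varepsilon\zeta_vxy/4\big).$$
Then $\Delta_{P_\zeta}(x,y|V)=\varepsilon$ and $\|P_\zeta-P_0\|=\varepsilon$. By Lemmas 2.1 and 3.1 and by (1), $P_\zeta$ is $\varepsilon$-faithful to the complete structure on these $k+1$ variables. Likewise, $P_0$ is $\varepsilon$-faithful to that structure without the arc $x\to y$.

We have $\sum P_\zeta P_{\zeta'}/P_0=1+\varepsilon^2\sum_v\alpha_v\zeta_v\zeta'_v$, with $0\le\alpha_v\le8\cdot2^{-k}$. For independent uniform $\zeta$ and $\zeta'$, the Cauchy–Schwarz inequality gives
$$\|E_\zeta P_\zeta^N-P_0^N\|^2\le E\Big(1+\varepsilon^2\sum_v\alpha_v\zeta_v\zeta'_v\Big)^N-1\le\exp(16N^2\varepsilon^42^{-k})-1<\tfrac14.$$
So, the error probability under $P_0$ and the average error probability under $P_\zeta$ add up to more than $3/4$. □

## 4 A Lower Bound for Decomposable Measures

We will construct a node $y$ with parent set $VW$, together with a degraded copy $W'$ of $W$. Tests see both $W$ and $W'$ and can detect the degradation. A decomposable measure must rate $D[yVW]$ and $D[yVW']$ separately, and we arrange that these have almost the same distribution.

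The information lost by degrading must therefore be hidden. It can be hidden in instantiations that occur very rarely, but these carry too little probability to give dependencies of strength $\varepsilon$. We connect rare, strong dependencies to common, weak ones through a sequence of about $2\log_2(1/\varepsilon)$ scales, such that the database does not reveal any of the transitions.

### 4.1 Weak Sources

In this subsection and the next, $g\ge2$ and $J\ge0$ are integers, and
$$A=4g^2,\quad r=2A^2,\quad d=\lceil\log_2(2r+1)\rceil,\quad M=2^J,\quad u=\frac1{2AM},\quad h_j=\frac{2^{j-J}}r.$$
Note that $Ah_0=u$ and $rh_J=1$. We write $(\nu)_a=\nu(\nu-1)\cdots(\nu-a+1)$.

A *source* is a distribution of a pair $(y,w)$, where $y$ is a uniform sign and $w\in\{\pm1\}^d$. We call the values of $w$ *labels* and reserve one of them as a *blank*. For $u\le m\le1$, let $b_m=\sqrt{u/m}$. A source has *type $m$* if $E[y|w]$ takes the values $b_m$, $-b_m$ and $0$ with probabilities $m/2$, $m/2$ and $1-m$. It has *type 0* if $y$ and $w$ are independent. We use the types in
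$$T=\{\nu h_j:\ 0\le j\le J,\ A\le\nu\le r\},$$
where $j$ and $\nu$ are integers. Observe that $1\in T$.

For a signed measure $\lambda$ on finitely many sources, let $\lambda^{(M)}=\sum_e\lambda(e)e^M$. If $\lambda$ is a distribution, this is the distribution of $M$ cases drawn from one randomly chosen source.

We compare such mixtures by matching polynomials, as in [16, 18]. Polynomials in the reciprocal of a range size are also related to the polynomial method of [1]. The first lemma is the grid argument of [8].

**Lemma 4.1** *For every $z\in[0,1/A]$ there are numbers $\sigma_\nu(z)$, $\nu=A,\ldots,A^2$, such that $\sum_\nu|\sigma_\nu(z)|\le2$ and*
$$F(z)=\sum_\nu\sigma_\nu(z)F(1/\nu)$$
*for all polynomials $F$ of degree at most $g$. In particular, $\sum_\nu\sigma_\nu(z)=1$.*

**Proof:** By Markov's inequality for polynomials, $\max|F'|\le2g^2A\max|F|=\frac12A^2\max|F|$ on $[0,1/A]$. Every point of this interval lies within $1/A^2$ of some $1/\nu$. Hence $\max|F|\le2\max_\nu|F(1/\nu)|$. So, $F(z)$ is a linear function of the vector $(F(1/\nu))_\nu$ with norm at most 2. The Hahn–Banach theorem gives the weights. □

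For $m=\nu h_j$ with $A\le\nu\le r$, we define a distribution $\Phi_j(m)$ on sources of type $m$. It uses $2r$ labels $(i,s)$, with $1\le i\le r$ and $s=\pm1$. Each has probability $h_j/2$, and the remaining probability goes to the blank. Choose $\theta$ uniformly among the vectors in $\{0,\pm b_m\}^r$ with exactly $\nu$ non-zero entries. Put $E[y|(i,s)]=s\theta_i$ and $E[y|\text{blank}]=0$.

**Lemma 4.2** *For each $j$ there is a polynomial $F_j$ of degree at most $g$, with signed measures as coefficients, such that for all $m=\nu h_j$ with $A\le\nu\le r$,*
$$\|\Phi_j(m)^{(M)}-F_j(1/m)\|\le2^{-g}.$$

**Proof:** We use the source with $\theta=0$ as reference; it does not depend on $m$. Let $X_t=y_ts_t\theta_{i_t}$ if case $t$ has label $(i_t,s_t)$, and $X_t=0$ if it is blank. For fixed $\theta$, the density of $M$ cases with respect to the reference is
$$\prod_{t=1}^M(1+X_t)=\sum_{I\subseteq\{1,\ldots,M\}}\ \prod_{t\in I}X_t.$$
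Under the reference, the $X_t$ are independent with mean 0 and variance $mb_m^2=u$. So, the terms are orthogonal, and the sum of those with $|I|>2g$ has second moment at most $\sum_{l>2g}(Mu)^l\le4^{-g}$. Omitting them changes the distribution by at most $2^{-g}$ in norm.

Now fix the cases and average a remaining term over $\theta$. The result is zero unless every index occurs an even number of times among the $i_t$, $t\in I$. In that event, let $|I|=2l$, and let $a\le l\le g$ be the number of distinct indices. Then,
$$E\prod_{t\in I}\theta_{i_t}=b_m^{2l}\,\frac{(\nu)_a}{(r)_a}=\Big(\frac u{h_j}\Big)^l\frac{(\nu)_a}{\nu^l\,(r)_a}.$$
Since $a\le l$, this is a polynomial of degree at most $l$ in $1/\nu=h_j/m$. □

For the rarest types we need a second family. For $A\le\nu\le A^2$ and $0\le b\le1$, define the distribution $\Psi_\nu(m,b)$ on sources as follows. Choose disjoint sets $I_+$ and $I_-$ of $\nu$ labels each, uniformly from $r$ fixed non-blank labels. A case is blank with probability $1-m$, independently of $y$. Otherwise, draw a hidden sign $s$ that equals $y$ with probability $(1+b)/2$, and draw the label uniformly from $I_s$. The source has type $m$ if $b=b_m$, and type 0 if $b=0$.

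**Lemma 4.3** *Let $u\le m\le Au$, and let $\Psi(m)=\sum_\nu\sigma_\nu(0)\big(\Psi_\nu(m,b_m)-\Psi_\nu(m,0)\big)$. Then, $\|\Psi(m)^{(M)}\|\le4\cdot2^{-g}$.*

**Proof:** Since $Mm\le1/2$, more than $g$ cases are non-blank with probability at most $(Mm)^{g+1}\le2^{-g}$. Such outcomes contribute at most $4\cdot2^{-g}$ to the norm. We show that the other outcomes contribute nothing.

Condition on the values of $y$, on the positions of the $l\le g$ non-blank cases, and on their hidden signs. A sequence of labels is impossible if it uses one label with both signs. Otherwise, let it use $a_+$ distinct labels with sign $+$ and $a_-$ with sign $-$. Its probability is
$$\frac{(\nu)_{a_+}(\nu)_{a_-}}{\nu^l\,(r)_{a_++a_-}},$$
a polynomial of degree at most $l$ in $1/\nu$. By Lemma 4.1, the weighted sum over $\nu$ is the value of this polynomial at zero. That value is $1/(r)_l$ if all labels are distinct, and 0 otherwise. It does not depend on the hidden signs. Summing these out gives a result that does not depend on $b$, so the two parts of $\Psi(m)$ cancel. □

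We now connect the scales. For a signed measure $\lambda$ on sources, let $\bar\lambda$ be the induced signed measure on types. Let $\delta_m$ be the unit mass at type $m$.

**Lemma 4.4** *For every $m^*\in T$ there is a signed measure $\lambda$ on finitely many sources with types in $T\cup\{0\}$ such that*
$$\bar\lambda=\delta_{m^*}-\delta_0,\qquad\|\lambda\|\le4J+12,\qquad\|\lambda^{(M)}\|\le(4J+12)2^{-g}.$$

**Proof:** Write $m^*=\nu^*h_j$ with $A\le\nu^*\le r$. For $0\le i\le j$ we have $h_i/m^*\le1/A$, so we can define
$$\tau_i=\sum_{\nu=A}^{A^2}\sigma_\nu(h_i/m^*)\,\delta_{\nu h_i}.$$
Put $\tau_{j+1}=\delta_{m^*}$. Each $\tau_i$ has total mass 1 and norm at most 2. By Lemma 4.1, for every polynomial $F$ of degree at most $g$,
$$\sum_m\tau_i(m)F(1/m)=F(1/m^*). \tag{3}$$
Since $h_{i+1}=2h_i$ and $r=2A^2$, the distribution $\Phi_i(m)$ is defined on the supports of both $\tau_i$ and $\tau_{i+1}$. The support of $\tau_0$ lies in $[u,Au]$. So, we can put
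$$\lambda=\sum_{i=0}^j\sum_m\big(\tau_{i+1}(m)-\tau_i(m)\big)\Phi_i(m)+\sum_m\tau_0(m)\Psi(m).$$

On types, the first part telescopes to $\delta_{m^*}-\tau_0$ and the second equals $\tau_0-\delta_0$. The norm of $\lambda$ is at most $4(j+1)+8$. In $\lambda^{(M)}$, replace each $\Phi_i(m)^{(M)}$ by $F_i(1/m)$. By Lemma 4.2, the total error is at most $4(j+1)2^{-g}$, and by (3) the first part then vanishes. By Lemma 4.3, the second part has norm at most $8\cdot2^{-g}$. □

### 4.2 A Hidden Loss of Information

From the previous lemma, every type can be exchanged for type 0 almost without changing the distribution of the cases. We use this to erase a fraction of the sources of every type. Write $W=\{w_1,\ldots,w_d\}$ for the binary variables that form $w$, and let $W'$ be a second such set.

**Lemma 4.5** *Let $0<p\le1/\big(r(J+1)(2J+6+d)\big)$. There is a random distribution $\rho$ over $yWW'$, with finitely many possible values, that has the following properties. In (b) and (c), $\rho$ is drawn once, and $\mathbf y,\mathbf w,\mathbf w'$ are the columns of any fixed number, at most $M$, of cases drawn from it.*

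*(a) Under every $\rho$, $y$ is independent of $W'$ given $W$.*

*(b) The variation distance between $(\mathbf y,\mathbf w)$ and $(\mathbf y,\mathbf w')$ is at most $(4J+12)2^{-g}$.*

*(c) There is a distribution $\mu$ such that $\Pr(\mathbf w'=\cdot\mid\mathbf y,\mathbf w)\ge p\,\mu(\cdot)$. This also holds for more than $M$ cases.*

*(d) For all $l,l'\le d$, each of the following two events has probability at least $p^2$. In both, $W$ is uniform and $E[y|W]=\sqrt u\,w_l$ under $\rho$.*

- *Erasure of $w_l$: the set $W'$ is independent of $yW$.*
- *Copying of $w_l$ to $w'_{l'}$: we have $w'_{l'}=w_l$, and the other variables of $W'$ are uniform and independent of everything else.*

**Proof:** Let $\lambda$ be the average over $m^*\in T$ of the signed measures of Lemma 4.4. Its positive and negative parts $\lambda^+$ and $\lambda^-$ have the same mass. Let $e_l$ be the source with $W$ uniform and $E[y|W]=\sqrt u\,w_l$; it has type 1. Let $\omega$ give mass 1 to each of $e_1,\ldots,e_d$. Define distributions on sources by
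$$\Pi=\frac{\lambda^++\omega}{\Lambda},\qquad\Pi'=\frac{\lambda^-+\omega}{\Lambda},\qquad\text{where }1\le\Lambda=\|\lambda^+\|+d\le2J+6+d.$$
Put $p_1=1/(|T|\Lambda)$, so that $p\le p_1\le1/\Lambda$. Then $\bar\Pi(m)-\bar\Pi'(m)=p_1$ for every $m\in T$, and $\bar\Pi'(0)>0$.

Draw a source $e$ from $\Pi$, and let $m$ be its type. We *erase* with probability $p_1/\bar\Pi(m)$ if $m\in T$, and with probability 1 if $m=0$. If we erase, draw $e'$ from $\Pi'$ conditioned on type 0. Otherwise, draw $e'$ from $\Pi'$ conditioned on type $m$. In this way, $e'$ has distribution $\Pi'$.

Define $\rho$ by first drawing $(y,w)$ from $e$. If we erased, draw $w'$ independently from the label distribution of $e'$. Otherwise, draw $w'$ from that distribution conditioned on $E_{e'}[y|w']=E_e[y|w]$. This is the usual passage between equivalent experiments [2]. Since $e$ and $e'$ have the same type, it gives $w'$ the right distribution and $y$ the right conditional mean. So, in both cases $(y,w')$ has distribution $e'$.

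Property (a) holds by construction. Property (b) follows from $\Pi-\Pi'=\lambda/\Lambda$ and Lemma 4.4, since omitting cases does not increase the distance.

For (c), note that the probability of erasing is at least $p$ for every $e$. We may therefore first toss a coin with probability $p$, independent of $e$, that forces an erasure. This coin is independent of $(\mathbf y,\mathbf w)$. When it comes up, $\mathbf w'$ has a fixed distribution $\mu$ and is independent of $(\mathbf y,\mathbf w)$.

For (d), the probability that $e=e_l$ and we erase is at least $p_1/\Lambda\ge p^2$. The probability that $e=e_l$ and $e'=e_{l'}$ is $\Pi(e_l)\Pi'(e_{l'})/\bar\Pi(1)\ge1/\Lambda^2\ge p^2$. □

Property (b) alone does not defeat a measure. Two dependent scores can have nearly the same distribution while one always exceeds the other: take a uniform number from a long interval, and that number plus one. The next lemma shows that property (c) rules this out.

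**Lemma 4.6** *Let $Y$, $X=(X_1,\ldots,X_a)$ and $X'=(X'_1,\ldots,X'_a)$ take finitely many values. Suppose that*

- *the pairs $(X_v,X'_v)$ are independent given $Y$;*
- *the variation distance between $(Y,X)$ and $(Y,X')$ is at most $\eta$;*
- *$\Pr(X'_v=\cdot\mid Y,X_v)\ge p\,\mu_v(\cdot|Y)$ for some distributions $\mu_v(\cdot|Y)$.*

*Then, for every real function $f$ and every integer $t\ge1$,*
$$\Pr\big(f(Y,X')\ge f(Y,X)\big)\ge\frac1t\Big(\frac12-ae^{-pt}-2t^2\eta\Big).$$

**Proof:** Call the left-hand side $\delta$. Given $Y$, form a Markov chain $X^0,\ldots,X^t$, where $X^0$ is distributed as $X$ and each transition follows the conditional distribution of $X'$ given $(Y,X)$. The coordinates move independently; at a coordinate value of probability zero we use $\mu_v$.

A transition does not increase variation distance. Hence $(Y,X^i)$ is within $i\eta$ of $(Y,X)$, and $(Y,X^i,X^{i+1})$ is within $i\eta$ of $(Y,X,X')$. So, $f$ decreases strictly in all $t$ steps with probability at least $1-t\delta-t^2\eta$.

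We realize each move of coordinate $v$ by drawing from $\mu_v$ with probability $p$, regardless of the current value, and from the remaining part of the transition otherwise. Start a second chain at a copy $\tilde X^0$ of $X^0$ that is independent of it given $Y$, and drive both chains by the same random numbers. Once a coordinate has been drawn from $\mu_v$, it agrees in both chains. So, $X^t=\tilde X^t$ except with probability at most $ae^{-pt}$.

Given $Y$, the second chain is independent of $X^0$. Therefore $(Y,X^0,\tilde X^t)$ is within $t\eta$ of $(Y,X^0,\tilde X^0)$, which is symmetric in its last two entries. It follows that
$$1-t\delta-t^2\eta\le\Pr\big(f(Y,X^t)<f(Y,X^0)\big)\le\tfrac12+ae^{-pt}+t\eta,$$
which gives the result. □

### 4.3 Behavior of Decomposable Measures

We can now prove the main result.

**Theorem 4.1** *Let $(k,\varepsilon)$ be admissible, let $n>k$, and let*
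$$N\le\frac{2^k}{\kappa^c\,\varepsilon^2}.$$
*Let $Q$ be any decomposable measure. Then, there is an $\varepsilon$-faithful network with structure $B_S$ for which the following holds with probability at least $1-\exp(-n/\kappa^c)$: some candidate $B_{S'}$ whose adjacencies differ from those of $B_S$ satisfies*
$$Q(B_{S'},D)\ge Q(B_S,D).$$

**Proof:** We first construct a block of $k+1$ consecutive variables on which $Q$ fails with probability $\Omega(\kappa^{-7})$. Then we combine independent blocks.

*Parameters.* Take $g=2\kappa$. Then $A=O(\kappa^2)$, and $r$ and $2^d$ are $O(\kappa^4)$. With $\gamma=k^{-7}$, put
$$p=\frac1{r(2\kappa+1)(4\kappa+6+d)}=\Omega(\kappa^{-6}),\qquad\beta=\frac{p^2\gamma^2}{512}=\Omega(\kappa^{-26}).$$
Let $M=2^J$ be the largest power of two not exceeding $\beta^2/(8A\varepsilon^2)$. Then $J\le2\kappa$, so Lemma 4.5 applies with this $p$. Moreover,
$$\beta\sqrt u\ge2\varepsilon\qquad\text{and}\qquad M=\Omega(\kappa^{-54}\varepsilon^{-2}).$$
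Let $q=k-2d$, so that $2^q=\Omega(2^k\kappa^{-8})$. By (1) and the bound on $N$, for $c$ large enough,
$$M\ge2\kappa,\qquad N\le2^qM/12,\qquad\gamma^2\ge8\varepsilon,\qquad2^q\beta\ge2\kappa. \tag{4}$$

*The block.* The block consists of a core $V$ of $q$ variables, followed by $W$, $W'$ and $y$. Its structure is complete on $VWW'$, and $y$ has parent set $VW$. So, the only d-separations of two variables are those of $y$ from a variable of $W'$ by a set containing $VW$.

Let $P_0$ be the distribution of Lemma 3.1 with groups $W$, $W'$ and $\{y\}$. Fix a set $R$ of $\lfloor2^q\gamma^2/64\rfloor$ instantiations of $V$. By (4), $|R|\ge2^q\gamma^2/128$ and $|R|p^2\ge8\kappa$. For $v\in R$, draw independent distributions $\rho_v$ as in Lemma 4.5. Define $P(v)=P_0(v)$ and
$$P(y,w,w'|v)=\begin{cases}\rho_v(y,w,w')&\text{if }v\in R,\\P_0(y,w,w'|v)&\text{otherwise.}\end{cases}$$
By Lemmas 3.1(b) and 4.5(a), $P$ factorizes according to the structure of the block.

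*Faithfulness.* Call $P$ *good* if each of the $d+d^2$ events of Lemma 4.5(d) occurs for at least $|R|p^2/2$ instantiations. By the Chernoff bound, $P$ is good except with probability at most $(d+d^2)e^{-\kappa}$. We show that, in a good $P$, every pair that is not d-separated by a set $Z$ has strength at least $2\varepsilon$ given $Z$.

We have $\|P-P_0\|\le2P_0(R)\le\gamma^2/16$. If the pair is linked or $V\not\subseteq Z$, Lemmas 2.1 and 3.1(c) give strength at least $\gamma^2/4\ge2\varepsilon$.

Otherwise $V\subseteq Z$, and the strength is a sum of non-negative contributions from the instantiations of $V$. For each event of Lemma 4.5(d), the instantiations where it occurs have total probability at least $(|R|p^2/2)2^{-q-1}\ge\beta$. Three kinds of pairs remain.

- For $y$ and $w_l$, erasure of $w_l$ gives conditional covariance $\sqrt u$.
- For $w_l$ and $w'_{l'}$, copying of $w_l$ to $w'_{l'}$ gives conditional covariance at least $1-u\ge\sqrt u$.
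- For $y$ and $w'_{l'}$, some $w_l$ lies outside $Z$, as the pair is not d-separated. Copying of $w_l$ to $w'_{l'}$ gives conditional covariance $\sqrt u$.

In each case, the strength is at least $\beta\sqrt u\ge2\varepsilon$.

*The database.* Draw $P$ as above, and then draw $D$ from $P$. Let $Y=D[yV]$. Let $X_v$ and $X'_v$ be the columns of $W$ and $W'$, restricted to the cases with $V=v$. Given $D[V]$, the data for different $v$ are independent. So, the pairs $(X_v,X'_v)$ are independent given $Y$.

For $v\notin R$, $X_v$ and $X'_v$ are independent and identically distributed given $Y$. Together with Lemma 4.5(c), this gives the third condition of Lemma 4.6 for all $v$.

By (4), the expected number of cases with $V=v$ is at most $M/6$. By the Chernoff bound, this number exceeds $M$ with probability at most $2^{-M}\le2^{-2\kappa}$. With Lemma 4.5(b), the variation distance between $(Y,X)$ and $(Y,X')$ is therefore at most
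$$\eta=2^k(4J+13)2^{-2\kappa}\le(8\kappa+13)2^{-\kappa}.$$

*The measure.* Let $s$ and $s'$ be the terms of $Q$ for node $y$ with parent sets $VW$ and $VW'$. Each is a function of $Y$ and $d$ further columns. Apply Lemma 4.6 with $f=s+s'$ and $t=\lceil(k+3)/p\rceil=O(\kappa^7)$. We have $2^qe^{-pt}\le1/8$, and $2t^2\eta\le1/8$ by (1). So, $f(Y,X')\ge f(Y,X)$ with probability at least $1/(4t)$. Hence at least one of the events
$$s'(Y,X')\ge s(Y,X),\qquad s(Y,X')\ge s'(Y,X)$$
has probability at least $1/(8t)$.

The first event says that, under $P$, the wrong parent set $VW'$ scores at least as high as the true one. The second says the same for the distribution obtained from $P$ by interchanging $W$ and $W'$, in which $VW'$ is true and $VW$ is wrong. Since the structure on $VWW'$ is complete, the interchanged distribution also has a structure that obeys the ordering.

The probability that $P$ is not good is less than $1/(40t)$. So, there is a fixed good $P$, possibly interchanged, for which the wrong parent set scores at least as high with probability at least $1/(10t)$. Now mix the distribution of $VWW'$, and the table of $y$, with uniform ones. For a small enough mixing weight, continuity gives a positive $\varepsilon$-faithful block with failure probability at least $1/(20t)$.

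*Many blocks.* Divide $U$ into $\lfloor n/(k+1)\rfloor$ independent blocks, each chosen as above against its own terms of $Q$. Let the remaining variables be independent and uniform. The resulting network is $\varepsilon$-faithful. Failure in a block depends only on the columns of that block. So, the probability that no block fails is at most
$$\exp\Big(-\frac{\lfloor n/(k+1)\rfloor}{20t}\Big)\le\exp(-n/\kappa^c).$$
If a block fails, giving its node $y$ the wrong parent set yields $B_{S'}$. □

Note that $B_{S'}$ does not represent the same independencies as $B_S$. So, for measures that give equivalent structures equal quality, the theorem also applies to learning the equivalence class when no ordering is given.

### 4.4 Comparing Decomposable and Unrestricted Measures

Theorems 3.1, 3.2, 3.3 and 4.1 combine as follows.

**Corollary 4.1** *Let $(k,\varepsilon)$ be admissible and $n\ge\kappa^c$. Consider the least $N$ for which some measure selects the structure of every $\varepsilon$-faithful network with probability at least $2/3$. Up to factors polynomial in $\kappa$ and $\log n$, this number is*

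*(a) $2^k/\varepsilon^2$ if the measure must be decomposable, and the MDL measure of Section 3.1 attains it;*

*(b) $2^{k/2}/\varepsilon^2$ if the measure is arbitrary and $\varepsilon\le2^{-3k/8}$, and a Bayesian measure attains it.*

For admissible $\varepsilon>2^{-3k/8}$, the two numbers still differ by a factor of at least $2^{k/8}/\varepsilon$, up to the same polynomial factors.

## 5 Conclusions

For binary networks in the range of Corollary 4.1, we have determined the worst-case number of cases needed by the best decomposable measure, up to factors polynomial in $k$, $\log(1/\varepsilon)$ and $\log n$. The MDL measure is optimal in this sense. Other penalties, other local priors, and other local models can improve it only by such factors.

For weak dependencies, independence tests need about $2^{k/2}$ times fewer cases, and so does a suitable Bayesian measure. The loss is therefore caused by decomposability. The logarithm of a Bayesian measure is decomposable when the structure prior factorizes over the nodes and the tables have independent priors that depend only on the node and its parents. These customary assumptions together exclude the optimal rate.

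The results are asymptotic and concern the worst case. The constant $c$ is large, so they say little about databases of practical size. They do not cover the limit $\varepsilon\to0$ for fixed $k$. Finally, Theorem 3.2(b) shows only that a suitable prior exists. It remains open whether a Bayesian measure that can be evaluated efficiently attains the optimal rate.
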